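# The Price of Inconsistency in the Convergence Test of LAO*

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Abdoulahi (2015) give a variant of LAO* for stochastic shortest path problems with positive action costs. It stops when a test on the Bellman residual certifies the greedy policy, and it requires an admissible heuristic but not a consistent one. We ask what inconsistency costs, and find a sharp threshold. If the heuristic lies at most $d$ above a consistent function, the residual falls below any fixed $c>d$ in a number of iterations polynomial in the number of states $n$ and the largest optimal cost. For every $c<d$, it can stay above $c$ for $2^{\Omega(n)}$ iterations, even on an acyclic unit-cost problem with a heuristic that is exact at all but five states. On acyclic unit-cost problems, deciding whether the algorithm expands a given state is PSPACE-complete. We also show that if the algorithm is implemented with a single value table, the test can accept an improper policy at residual zero. We give a correction that needs no additional backups.

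## Introduction

Heuristic search algorithms for stochastic shortest path (SSP) problems, such as RTDP (Barto, Bradtke, and Singh 1995) and LAO* (Hansen and Zilberstein 2001), improve a lower bound on the optimal cost by backing up states that a greedy policy can reach. Hansen and Abdoulahi (2015) showed how such an algorithm can tell when to stop. A Bellman residual below the smallest action cost proves that the greedy policy reaches the goal, and it bounds the cost of that policy. They built this test into a variant of LAO*, and later extended their bounds to general costs (Hansen and Abdoulahi 2016).

They point out that their results need only an admissible heuristic. This leaves open how long one must wait for the test to succeed when the heuristic is inconsistent. For value iteration, Bonet (2007) bounds the convergence time from any admissible initial vector. For heuristic search, the bounds of Bonet and Geffner (2003a; 2003b) assume consistency, which ensures that values never decrease.

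Experience with deterministic search suggests that little can go wrong. Although inconsistency can make A* take exponential time (Martelli 1977), this requires exponentially large costs (Zhang et al. 2009). Most SSP benchmarks have unit costs.

In this paper, we show that unit costs give no such protection to the algorithm of Hansen and Abdoulahi. Let $d$ be the amount by which the heuristic must be lowered to become consistent. The residual is driven below any level above $d$ quickly, but it can remain above any level below $d$ for exponentially many iterations. The greedy policy is suboptimal throughout these iterations, so a better test would not help. If $d$ exceeds the action cost, the policy can even be improper throughout. The lower bound holds for every tie-breaking rule and traversal order, with or without extra backups.

Inconsistency can also affect correctness. The algorithm backs up each state twice per iteration. If both backups are done in place, the second can invalidate the test, and we show how to repair it.

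These are worst-case results. Our lower bound uses stochastic transitions and a start state with many actions, and it does not cover trial-based or solve-labeling algorithms.

We first define the class of algorithms we analyze. We then bound the number of iterations from above and below, prove the PSPACE-completeness result, and consider in-place updates.

## SSP problems and heuristic search

An SSP problem has a set $S$ of $n$ non-goal states, a start state $s_0\in S$, and an absorbing zero-cost goal. Each state has finitely many actions. Action $a$ in state $i$ costs $g_i^a$ and leads to state $j$ with probability $P_{ij}^a$. A policy is *proper* if it reaches the goal with probability 1. We assume that a proper policy exists and that the smallest action cost $\underline g$ is positive. For $J:S\to\Re$, let

$$Q_J(i,a)=g_i^a+\sum_{j\in S}P^a_{ij}J(j),\qquad TJ(i)=\min_a Q_J(i,a).$$

The optimal cost-to-go function $J^*$ is the unique fixed point of $T$, and $T^kJ\to J^*$ for every $J$ (Bertsekas and Tsitsiklis 1991). The operator $T$ is monotone, and $T(J+x)\le TJ+x$ for every constant $x\ge0$. A *backup* of state $i$ replaces $J(i)$ by $TJ(i)$. We write $J_\mu$ for the cost-to-go function of a policy $\mu$.

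### Measuring inconsistency

A heuristic $h$ is *admissible* if $0\le h\le J^*$. Backups preserve this property. A function $L$ is *consistent* if $L\le TL$, which implies $L\le J^*$. We define the *inconsistency* of $h$ as

$$d(h)=\min\Big\{\max_{i\in S}\big(h(i)-L(i)\big)\;:\;L\le h,\ L\text{ consistent}\Big\}.\tag{1}$$

It is zero exactly when $h$ is consistent. Since $J^*-x$ is consistent for every constant $x\geq 0$, we have $d(h)\le\max_i\,(J^*(i)-h(i))$.

### LAO* and its convergence test

Unless stated otherwise, LAO* means Algorithm 1 of Hansen and Abdoulahi (2015). It starts from $J=h$, and each iteration is a depth-first traversal from $s_0$. An unexpanded state is expanded when it is reached, and the traversal retreats. An expanded state receives a pre-order backup, which reads the values from the previous iteration and selects an action. After the successors of that action have been traversed, the state receives a post-order backup, which reads the current values.

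We analyze a larger class. A *greedy-sweep algorithm* starts from $J=h$ with all states unexpanded, and each of its iterations is finite and obeys the following rules.

- The iteration begins by *calling* $s_0$. A call to an unexpanded state only expands it. A state that is called when already expanded is backed up at least once in the iteration, but not before that call. No other state is backed up.
- The first backup of state $i$ in the iteration reads, for each state, either its current value or its value at the start of the iteration. It chooses a minimizing action $\mu(i)$, with ties broken arbitrarily. Each successor under $\mu(i)$ then receives one call from $i$.
- Later backups of $i$ in the iteration read current values and do not change $\mu(i)$.

This class contains LAO*, with or without its post-order backup, and with or without in-place updates.

An iteration is *open* if it expands a state, and *closed* otherwise. At most $n$ iterations are open. The *residual* $\bar c$ of an iteration is the largest increase in value caused by a first backup. After a closed iteration with $\bar c<\underline g$, LAO* reports the upper bound $(J(s_0)-\bar c)\,\underline g/(\underline g-\bar c)$. It stops if this exceeds $J(s_0)$ by less than $\epsilon$, that is, if

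$$\bar c<\underline g\qquad\text{and}\qquad\frac{\bar c\,(J(s_0)-\underline g)}{\underline g-\bar c}<\epsilon.\tag{2}$$

## Bounds on the number of iterations

We start with two upper bounds. The first applies the counting argument of Bonet and Geffner (2003a) to a consistent function that is updated alongside $J$.

**Theorem 1.** *Consider a greedy-sweep algorithm with an admissible heuristic $h$, and let $d\ge d(h)$.*

1. *For any $c>d$, the number of iterations with $\bar c\ge c$ is at most*
$$\frac{1}{c-d}\sum_{i\in S}\big(J^*(i)-h(i)+d\big).\tag{3}$$
2. *If the problem is acyclic, one of the first $2^n+n$ iterations is closed and has $\bar c=0$.*

*Proof.* 1. Take a consistent $L$ with $L\le h\le L+d$. Whenever the algorithm backs up a state in $J$, back up the same state in $L$, making the same choices between current and start-of-iteration values. The properties of $T$ imply that at all times

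$$L\le J\le L+d.\tag{4}$$

We claim that $L$ stays consistent and never decreases. Let $L_0$ be its value at the start of an iteration. A first backup of $i$ reads a vector $L'$ with $L_0\le L'\le L$, so

$$L(i)=L_0(i)\le TL_0(i)\le TL'(i)\le TL(i).$$

A later backup assigns $TL(i)\ge L(i)$. In both cases, $L(i)$ is raised to a value no greater than $TL(i)$, which preserves consistency. In particular, $L\le J^*$ throughout.

By (4), a backup that raises $J(i)$ by at least $c$ raises $L(i)$ by at least $c-d$. The total increase of $L(i)$ is at most $J^*(i)-h(i)+d$, which gives (3).

2. Order the states so that each comes after all of its successors. Let $b_i=1$ if $J(i)\ne TJ(i)$, and $b_i=0$ otherwise. Consider an iteration in which some backup changes a value, and let $i$ be the earliest state in the order whose value changes. The successors of $i$ keep their values, so $b_i$ goes from 1 to 0. Earlier bits are unaffected, so the vector $b$ decreases lexicographically. Hence at most $2^n-1$ iterations change a value, and at most $n$ iterations are open. □

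Our main result shows that the condition $c>d$ cannot be relaxed to allow any $c<d$, and that the second bound must be exponential.

**Theorem 2.** *Fix rational numbers $0<\sigma<d$. For every $m\ge2$, there is a unit-cost SSP problem with $O(m)$ states and optimal costs $O(m)$, and an admissible heuristic with $J^*-h\le d$, on which every greedy-sweep algorithm behaves as follows. The first three iterations are open. Each of the iterations $4,\dots,2^m$ has $\bar c>\sigma$, fails test (2) for every $\epsilon\le\sigma$, and chooses an action at $s_0$ with $Q_{J^*}(s_0,\mu(s_0))\ge J^*(s_0)+\sigma$. Moreover:*

1. *the problem can be chosen acyclic, with $h=J^*$ at all but five states;*
2. *if $d>1$, it can instead be chosen so that the policy of each of the iterations $4,\dots,2^m$ is improper.*

Value iteration solves the acyclic problems exactly in $O(m)$ iterations. By Theorem 1, LAO* with the zero heuristic also passes the test in polynomially many iterations, for any fixed $\epsilon$. An almost perfect heuristic can therefore be exponentially worse than none.

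The idea of the proof is that a backup can copy an underestimate into a state whose value was already exact. We arrange for each underestimate to be copied twice before it is corrected, using the greedy choice at $s_0$ to schedule the copying.

### Rule systems

A *rule system* has a finite set of *nodes*. Each node has a depth in $\{0,\dots,K\}$, where $K\ge1$, and a possibly empty set of *inputs*, which are nodes of depth one less. Each node is initially *high* or *low*. There is also a ranked list of *rules*. A rule has a *guard* of one or two nodes, and a disjoint, possibly empty set of *targets*. It is *enabled* when all nodes in its guard are high.

We turn a rule system into a unit-cost SSP problem in which the high nodes are underestimated states. First add a *helper* state for every node. Then add an initially high node $f_*$ with depth 0, no inputs and no helper. Finally, add a top-ranked *loading rule* with guard $\{f_*\}$ and with the helpers as its targets. Number the rules $1,\dots,N$ in increasing order of rank.

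Increasing $\sigma$ only strengthens Theorem 2, so assume $\sigma\ge d/2$. Define

$$\xi=\frac{d-\sigma}{4d},\qquad R=\left\lceil\max\left\{d+2,\ \frac{K(d+1)}{\xi d}\right\}\right\rceil,\qquad\beta=1-\frac1R,$$

$$H_0=d,\qquad H_{\ell+1}=\Big(\beta+\frac1{R^2}\Big)H_\ell-\frac1R,\qquad\theta_r=\sigma+\frac{r\xi d}{N}.$$

Each step lowers $H_\ell$ by at most $(d+1)/R$. Thus, for $\ell\le K$ and $1\le r\le N$,

$$\sigma<\theta_r\le(1-3\xi)d<(1-\xi)d\le H_\ell\le d.\tag{5}$$

For a node $v$ of depth $\ell$, write $H(v)=H_\ell$.

The states are $s_0$, the nodes, the helpers, and a deterministic chain that leads from a state $w$ to the goal in $R$ steps. The other actions are as follows, with any unassigned probability going to the goal.

- A node has a *rest* action, which moves to $w$ with probability $\beta$. For each input, it has a *read* action, which moves to that input with probability $\beta+1/R^2$.
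- A helper has one action, which moves to its node with probability $\beta$.
- State $s_0$ has an *exit* action, which moves to $w$ with probability $\beta-\sigma/R$.
- State $s_0$ has an action for each rule $r$. If the guard is $\Gamma$, each $v\in\Gamma$ receives probability $\theta_r/(|\Gamma|H(v))$. The targets, if any, share probability $\xi/(2N)$ equally. State $w$ receives enough probability to bring the total to $\beta$.

The last action is well defined, because the guard receives at most $(1-3\xi)/(1-\xi)\le1-2\xi$, while $\beta\ge1-\xi$.

For a node, a helper, or $w$, call $e(v)=R-J(v)$ its *deficit*. Call $R-Q_J(i,a)$ the *score* of an action, so that a greedy action is one of largest score. An action that moves to such states $v$ with probabilities $p_v$ has score

$$\sum_v p_v\,e(v)+R\Big(\beta-\sum_v p_v\Big).\tag{6}$$

Substituting zero deficits in (6) shows that $J^*=R$ at every node and helper. It also shows that $J^*(s_0)=R-\sigma$, and that every rule action has $Q_{J^*}=R$.

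From now on, a node $v$ is high if $e(v)=H(v)$ and low if $e(v)=0$. Let $h(v)=R-H(v)$ at the initially high nodes, and let $h=J^*$ elsewhere. This heuristic is admissible, and $J^*-h\le d$. Values on the chain never change, and by (6), all deficits remain in $[0,d]$.

**Lemma 1.** *The following hold for every greedy-sweep algorithm.*

1. *Every node is always high or low. If a backup reads some input as high, it makes the node high, and every greedy action leads to such an input. Otherwise it makes the node low, and rest is the only greedy action.*
2. *The action chosen at $s_0$ is the highest-ranked rule that is enabled at the start of the iteration, or exit if there is none.*
3. *The first three iterations are open. They leave every node that has a helper expanded, with its initial value. The loading rule is never enabled again.*

*Proof.* 1. By (6), the rest action of $v$ has score 0. A read action has score $H(v)>0$ if its input is high, and $-1/R$ if its input is low. The claim follows by induction on the backups.

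2. The first backup of $s_0$ precedes all other backups in the iteration. An enabled rule $r$ has a score in $[\theta_r,\ \theta_r+\xi d/(2N)]$. These intervals are disjoint, increase with $r$, and lie above the score $\sigma$ of the exit action. A rule that is not enabled has score at most $\theta_r/2+\xi d/2<d/2\le\sigma$.

3. The first iteration expands $s_0$. The second chooses the loading rule, and expands $f_*$ and the helpers. The third chooses it again and makes $f_*$ low, which is permanent because $f_*$ has no inputs. In that iteration, each node with a helper is called exactly once, by its helper. It is therefore expanded without a backup. □

By (5), any iteration in which a first backup turns a high node low has $\bar c>\sigma$.

### A counter

A *cell* consists of six nodes: a *flag* $f$, three *tokens*, a *hub* $z$, and a *marker* $y$. The inputs of $z$ are the three tokens, and the only input of $y$ is $z$. The *outputs* of the cell are the nodes outside it that have $z$ as an input. In our systems, every input of a non-hub node is a hub. Each cell has three rules.

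| Rule | Guard | Targets |
|---|---|---|
| start | $f$ | $z$ |
| copy | $z$ | $y$ and the outputs |
| drain | $y$ | none |

Apart from the loading rule, drain rules rank highest, followed by copy rules. Start rules rank lowest.

A cell is *charged* if its flag and tokens are high, and *empty* if they are low. The system is *quiet* if all hubs and markers are low. In a quiet system, the hub of a charged cell hides the high tokens from the outputs. This is where consistency fails.

**Lemma 2.** *Suppose that, after the third iteration, the system is quiet and the start rule of a charged cell is chosen. Then after at most five iterations, all using rules of this cell, the system is quiet again. The cell is then empty, its outputs are high, and all other nodes are unchanged. Each of these iterations has $\bar c>\sigma$.*

*Proof.* The rules of the cell call no other hub, and a node calls a hub only if it reads that hub as high. So all other hubs stay low. Consequently, the flag and tokens of the cell become low whenever they are backed up. A token is called only by $z$, which calls at most one token per iteration.

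In the start iteration, the flag and one token become low. The other two tokens remain high throughout, so every backup of $z$ makes it high.

The copy rule is chosen next. The hub calls one of the two high tokens, which becomes low. The other stays high, so $z$ is high throughout the iteration. Hence $y$ and all outputs become high.

The drain rule is now chosen for as long as $y$ is high. In the first drain iteration, $y$ calls $z$, which calls the last high token, and that token becomes low. Later backups may also make $z$ and $y$ low. However, $y$ can become low only after $z$ does, and $z$ then stays low because all tokens are low. In any further drain iteration, the first backup of $z$ makes it low if it was high. If $z$ was already low, the first backup of $y$ makes $y$ low. So there are at most three drain iterations.

In each of these iterations, a first backup turns a high node low. □

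We call this sequence of iterations a *firing* of the cell.

*Proof of Theorem 2.* Take one cell $C_0$ at level 0, and two cells $C_{l,0}$ and $C_{l,1}$ at each level $l=1,\dots,m$. The outputs of a cell at level $l<m$ are the flags and tokens of both cells at level $l+1$. At level $l$, flags and tokens have depth $2l$, hubs have depth $2l+1$, and markers have depth $2l+2$. Start rules of larger levels rank higher, and that of $C_{l,0}$ ranks above that of $C_{l,1}$. Initially, only $f_*$ and the flag and tokens of $C_0$ are high.

Since $K=2m+2$, we have $R=O(m)$. The problem is acyclic and has $O(m)$ states, and $h$ is exact at all but five of them.

By Lemmas 1 and 2, the run from the fourth iteration on is a sequence of firings, which lasts until all cells are empty. Between firings, every cell is charged or empty. When a cell at level $l<m$ fires, it charges both cells at level $l+1$. By the ranking, $C_{l+1,0}$ fires next, and all levels beyond $l+1$ are emptied before $C_{l+1,1}$ fires. They are emptied again before any cell at level $l$ or less fires. By induction, there are $2^m$ firings at level $m$, alternating between $C_{m,0}$ and $C_{m,1}$.

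Each iteration of a firing has $\bar c>\sigma$ and chooses a rule action, for which $Q_{J^*}=J^*(s_0)+\sigma$. Since no score exceeds $d$, we have $J(s_0)\ge R-d\ge2$. So either $\bar c\ge1$, or the fraction in (2) exceeds $\sigma$. This proves the main statement and part 1.

For part 2, we may assume $\sigma\ge1$, so that $H_\ell>1$. Give each cell five *traps*. A trap has the same depth, actions and initial value as a token of that cell, and is a target of the same copy rules. It also has a *wait* action, which stays in place with probability 1 and so has score $e(v)-1$. Give each cell a *selector* state with exact initial value $R$ and five actions, each moving to one of the cell's traps with probability $\beta$. Make the selector a target of the cell's three rules, and give the traps and selectors helpers.

The new states occur in no guard and are inputs of no node, and their deficits stay in $[0,d]$. A trap calls a hub only when it reads that hub as high. The proofs above therefore still apply to the original nodes.

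The deficit of a trap $v$ never exceeds $H(v)$, and the copy rule that charges its cell restores it to $H(v)$. Each iteration of a firing calls only one of the cell's traps, so at least one of the five is still high at the start of each iteration. The selector chooses a high trap. The inputs of that trap are low, so its greedy action is wait, with score $H(v)-1>0$. Thus the policy enters, with positive probability, a non-goal state that it never leaves. □

## Predicting the search

The counter can serve as the clock of an arbitrary polynomial-space computation.

**Theorem 3.** *Consider LAO\* with $\epsilon=1/2$, where ties are broken and successors are visited in the order listed in the input. Given an acyclic unit-cost SSP problem, an admissible heuristic, both with rational data, and a state $u$, it is PSPACE-complete to decide whether LAO\* expands $u$.*

*Proof.* The algorithm stops by Theorem 1. Let $D$ be a common denominator of the data. By induction along the acyclic graph, every value is a multiple of $D^{-(n+1)}$ in $[0,n]$. So the run can be simulated in polynomial space.

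For hardness, consider a network of bits $X_1,\dots,X_q$ with sets $I_j\subseteq\{1,\dots,q\}$, in which $X_j^{t+1}$ is the NOR of the bits $X_i^t$ for $i\in I_j$. Given $X^0$, and $m$ in unary, it is PSPACE-hard to decide whether $X_1^t=1$ for some $t<2^m$. We recall the standard argument. If each bit is stored with its negation, the transition function of a polynomial-space machine is computed by a layered circuit of AND and OR gates. Each layer can be replaced by two layers of NOR gates. Identify the output layer with the input layer, and initialize the remaining layers by evaluating them on the initial configuration. If the circuit has depth $B$, the input layer at time $t$ holds the configuration after $\lceil t/B\rceil$ steps. Let $X_1$ be the input bit that signals acceptance.

Take the acyclic counter with $d=1$ and $\sigma=1/2$. For $b\in\{0,1\}$ and $1\le j\le q$, add nodes $x_{b,j}$ and $k_{b,j}$ of depth $2m+2$. The outputs of $C_{m,b}$ are all the nodes $k_{b,j}$ and $x_{1-b,j}$. Add a node $u$ with no inputs and no helper. Among the new nodes, exactly the $x_{0,j}$ with $X^0_j=1$ are initially high. For each $b$ and $i$, add two rules:

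- a *gate* rule with guard $\{k_{b,i},x_{b,i}\}$, whose targets are the $x_{1-b,j}$ with $i\in I_j$, together with $u$ if $i=1$;
- a *cleanup* rule with guard $\{k_{b,i}\}$ and no targets.

Gate rules rank below copy rules and above cleanup rules, which rank above start rules. The resulting SSP problem can be computed in polynomial time.

Consider the run until $u$ is first called. In a quiet system, a gate or cleanup iteration makes its guard and targets low and changes no other node. It has $\bar c>\sigma$, so LAO* does not stop, and it does not disturb the counter.

Number the firings at level $m$ by $t=0,\dots,2^m-1$, and let $b=t\bmod 2$. We claim that just before firing $t$, the nodes $x_{b,j}$ encode $X^t$ and all $k$-nodes are low. This holds for $t=0$. Firing $t$ makes every $k_{b,j}$ and every $x_{1-b,j}$ high. The gate rule for $(b,i)$ is then chosen exactly for those $i$ with $X_i^t=1$. Afterwards, $x_{1-b,j}$ is high if and only if no such $i$ belongs to $I_j$, that is, if and only if $X_j^{t+1}=1$. The cleanup rules make the remaining $k$-nodes low, which proves the claim.

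Once the last firing has been processed, no rule is enabled again. Hence $u$ is called, and so expanded, exactly when $X_1^t=1$ for some $t<2^m$. □

## In-place updates

It is natural to implement LAO* with a single table, so that every backup reads current values. Hansen and Abdoulahi observe that their bounds hold under Gauss-Seidel updates, which back up each state once. With the additional post-order backup, they can fail.

**Theorem 4.** *There is a unit-cost SSP problem with five non-goal states, and an admissible heuristic, on which single-table LAO\* stops in its third iteration with $\bar c=0$. Its policy is improper, and its reported upper bound is less than $J^*(s_0)$.*

*Proof.* Consider the following problem, with successors visited in the order listed.

| State | $h$ | Transitions |
|---|---|---|
| $s_0$ | 16 | $x$ (1/16), $y$ (7/8), $v$ (1/16) |
| $x$ | 29 | action $a$: $s_0$ (3/4), $v$ (1/4); action $b$: $v$ (1/2), $u$ (1/2) |
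| $y$ | 10.5 | $x$ (1) |
| $v$ | 64 | $s_0$ (1) |
| $u$ | 0 | $u$ (63/64), goal (1/64) |

The policy that chooses $b$ is proper. The goal can be reached only through $u$, and $J^*(u)=64$. So $J^*\ge64$ everywhere, and $h$ is admissible.

The first two iterations expand $s_0,x,y,v$ and change no value. In the third, the first backup of $s_0$ gives 16. At $x$, the two actions have values 29 and 33, so $a$ is chosen and $J(x)$ is unchanged. The backup of $v$ lowers it to 17. The post-order backup of $x$ then gives $1+17/2=9.5$. Finally, the first backup of $y$ gives 10.5, its old value.

Thus the iteration is closed and $\bar c=0$, so the algorithm stops. Its reported bound is the post-order value of $s_0$, which is less than 12. Its policy never leaves $\{s_0,x,y,v\}$. □

The remedy is to count decreases that occur after a state's first backup. In a closed iteration, let $X$ be the set of states backed up. For $i\in X$, let $F(i)$ be the result of its first backup, and let $W(i)$ be the least value it holds during the iteration, including at the start. Define

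$$c^+=\max_{i\in X}\big(F(i)-W(i)\big).\tag{7}$$

In LAO*, this takes one more subtraction and comparison per state. The bound of Hansen and Abdoulahi then carries over.

**Theorem 5.** *In a closed iteration of any greedy-sweep algorithm with an admissible heuristic, $\bar c\le c^+\le\max\{\bar c,d(h)\}$. If $c^+<\underline g$, the chosen policy $\mu$ is proper from $s_0$, and*

$$J_\mu(s_0)\le\frac{(F(s_0)-c^+)\,\underline g}{\underline g-c^+}.\tag{8}$$

*Proof.* Clearly $c^+\ge\max\{\bar c,0\}$. If $W(i)$ is the starting value of $i$, then $F(i)-W(i)\le\bar c$. Otherwise $F(i)-W(i)\le d(h)$, by (4) and the fact that $L$ never decreases.

Every non-goal successor of $i\in X$ under $\mu$ is in $X$, and every value read from such a successor $j$ is at least $W(j)$. Hence $Q_W(i,\mu(i))\le F(i)$. Let $\lambda=\underline g/(\underline g-c^+)\geq 1$, so that $(\lambda-1)\underline g=\lambda c^+$. Then

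$$Q_{\lambda W}(i,\mu(i))\le\lambda F(i)-(\lambda-1)g_i^{\mu(i)}\le\lambda\,(F(i)-c^+)\le\lambda W(i).$$

Since $W\ge0$, induction on $t\ge1$ shows that the expected cost of the first $t$ steps from $i$ is at most $\lambda(F(i)-c^+)$. This proves (8). Because action costs are positive, a finite expected cost implies that the goal is reached with probability 1. □

The two residuals coincide whenever $\bar c\ge d(h)$. In particular, the bound (3) also applies to $c^+$.

## Extensions

The lower bound does not depend on pre-order backups. Consider repeating the post-order traversal of Hansen and Zilberstein (2001). This traversal follows the action marked at each state's most recent backup, and expands any unexpanded state it meets. It backs up every visited state once, in post-order.

**Proposition 1.** *On the acyclic problem of Theorem 2, with $f_*$, the loading rule and the helpers removed, each of the post-order traversals $2,\dots,2^m$ raises some value by more than $\sigma$. Each also follows an action at $s_0$ that is suboptimal by at least $\sigma$.*

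*Proof.* State $s_0$ is backed up last, so each traversal after the first follows the highest-ranked enabled rule. Part 1 of Lemma 1 still describes every backup. In particular, an expanded low node has rest as its marked action.

A high flag or token at a positive level leads the traversal to the hub of the cell that charged it. That cell stays empty until all larger levels are empty, so its hub remains low.

A firing now takes four traversals. The start rule makes the flag low and the hub high, without visiting a token. The copy rule makes one token low, and makes the marker and outputs high. The first drain makes a second token low. The second drain makes the last token, the hub and the marker low. Each traversal turns a high node low, and the net effect is that of Lemma 2. So the cells fire in the same order as before. □

Both problems identified in this paper disappear if a backup keeps the larger of the old and new values, a familiar device related to pathmax (Mérő 1984). Values then never decrease, so the count (3) holds with $d=0$ for any admissible heuristic. The proof of (8) also applies, with $c^+=\bar c$. Our results show that omitting this safeguard can cost exponential time.

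We do not know whether LAO* can take exponentially many iterations on deterministic unit-cost problems. The same question is open for solve-labeling algorithms on stochastic problems.

## Conclusion

We have shown that the inconsistency of a heuristic marks a sharp boundary in the worst-case behavior of LAO*. Residual levels above it are reached quickly. Levels below it can take exponential time to reach, and with in-place updates, reaching them need not certify the policy.

Several earlier results are related. Asynchronous shortest path computations can be exponentially slow under an adversarial schedule (Bertsekas and Tsitsiklis 1989). In our construction, the schedule is produced by the greedy policy itself. Binary counters were used by Friedmann (2009) and Fearnley (2010) to prove lower bounds for policy iteration. Fearnley and Savani (2015) and Balaji et al. (2019) embed computations in the simplex method and in finite-horizon value iteration, and Theorem 3 follows this general approach. What differs here is that the problems are easy: they have unit costs, and value iteration solves the acyclic ones in a linear number of iterations. The exponential cost comes from combining greedy search with an inconsistent heuristic.
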